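# Boosting in PN Spaces, Pair by Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a three-sentence proof of Scholz's theorem that the absolute ranking error of an Ada²Boost ensemble on its training data is at most its absolute ranking error on the reweighted data. Both errors are sums over the same example pairs, and they are compared term by term. The proof keeps one observation from the original argument and dispenses with all of its geometry. It covers ties, arbitrary initial weights and real-valued base models, and it yields the exact gap between the two errors. A small example shows that an ensemble can rank worse than chance after reweighting.

## 1 Introduction

AdaBoost [1] was designed to classify, but its ensembles also rank well, as measured by the area under the ROC curve (AUC). Scholz [2] explained this in *PN spaces*, that is, ROC spaces with unnormalized axes. His main result (Theorem 2 in [2]) bounds the area over the curve before boosting has changed the example weights by the area over the curve afterwards. It is stated for a variant called Ada²Boost and extends to Real AdaBoost [3].

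The classical ranking bounds [3, 4] replace the loss of every pair by an exponential. They have short proofs, but give only the area of the whole reweighted PN space. Scholz's bound is smaller by a factor of one minus the reweighted AUC. Later work relates the objectives of AdaBoost and RankBoost [5] and bounds ranking regrets by classification regrets [6, 7]. To the author's knowledge, Scholz's argument has remained the only proof of his bound.

That argument has five steps:

1. Express the weights through the confidences, and conclude that a misranked pair has weight at least 1.
2. Represent pairs by disjoint rectangles, which gives the classical bound.
3. Sort both classes by confidence, so that the areas of the rectangles are monotone.
4. Identify the border at which these areas cross 1 with the ROC curve of the reweighted data.
5. Read off the bound for an ensemble that performs like random guessing, and extend the reasoning to other performances.

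This paper shows that steps 2 to 5 can be replaced by one termwise inequality. The observation in step 1 is Scholz's, with a counterpart in [3, 4], and is derived again below. The change to the classical calculation is to *multiply* the loss of a pair by the exponential instead of replacing it. This device is familiar from the proof of Markov's inequality and from exponential changes of measure. The contribution is therefore a shorter route to the theorem, not a new technique. Theorems 1 and 2 and Corollary 1 are numbered as in [2], and no result of [2] is used.

## 2 Formal framework

Let $\mathcal E=\mathcal E^+\cup\mathcal E^-$ be a finite family of examples $(x,y)\in\mathcal X\times\{+1,-1\}$ containing both classes. The letter $a$ always denotes a positive example and $b$ a negative one. A function on $\mathcal X$ is applied to an example by ignoring the label.

**Definition 1.** *For a soft classifier with score $s$, the loss of a pair is*

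$$\ell(a,b):=\begin{cases}1,& s(b)>s(a),\\ 1/2,& s(b)=s(a),\\ 0,& s(b)<s(a).\end{cases}$$

*Its* absolute ranking error, *or area over the curve in PN space, under example weights $w\ge 0$ is*

$$\mathrm{AOC}^*(w):=\sum_{a\in\mathcal E^+}\sum_{b\in\mathcal E^-}\ell(a,b)\,w(a)\,w(b).$$

This is Definition 3 of [2], including its convention for ties, written as a formula. If the two classes have total weights $P,N>0$, then

$$\mathrm{AUC}(w)=1-\frac{\mathrm{AOC}^*(w)}{P\cdot N}.$$

The loss $\ell$ depends only on the order of the scores. In particular, it stays the same when a fixed classifier is evaluated under different weights.

## 3 Boosting

### 3.1 AdaBoost

All algorithms considered here start from weights $w_1$, usually $w_1\equiv1$. In iteration $t=1,\dots,k$ they obtain a base model $h_t$, derive from it a factor $r_t:\mathcal X\to(0,\infty)$, and reweight by

$$w_{t+1}(a):=w_t(a)/r_t(a),\qquad w_{t+1}(b):=w_t(b)\cdot r_t(b).\tag{1}$$

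The final ensemble ranks by

$$s:=r_1r_2\cdots r_k.\tag{2}$$

AdaBoost uses $r_t=\exp(\alpha_th_t)$, where $h_t$ takes values in $\{+1,-1\}$, has weighted error rate $\epsilon_t$, and $\alpha_t=\frac12\ln\frac{1-\epsilon_t}{\epsilon_t}$. Real AdaBoost uses the same form of $r_t$ with real-valued $h_t$ and other choices of $\alpha_t$. In both cases the weighted vote $\sum_t\alpha_th_t$ equals $\ln s$, so it ranks as $s$ does.

### 3.2 Ada²Boost

Fix an iteration $t$. Let $p,n$ be the total weights of the positives and negatives in the subset where $h_t=+1$, and let $\overline p,\overline n$ be those in the subset where $h_t=-1$. These four numbers are assumed to be positive for now. Pure subsets are treated in Sec. 3.3.

Ada²Boost computes the odds $\beta'_t(+1):=p/n$ and $\beta'_t(-1):=\overline p/\overline n$, and applies (1) with

$$r_t(x):=\sqrt{\beta'_t(h_t(x))}.$$

Its estimated odds are $\prod_t\beta'_t(h_t(x))=s(x)^2$, so its confidence $s^2/(1+s^2)$ also ranks as $s$ does.

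The first theorem of [2] compares single updates of the two algorithms, for the same weights and base model. It is not needed for the ranking bound and is included for completeness. The proof is the subset-wise minimization of Schapire and Singer [3]. Write $\epsilon:=\epsilon_t$, $\epsilon^+:=n/(p+n)$ and $\epsilon^-:=\overline p/(\overline p+\overline n)$.

**Theorem 1.** *The two updates coincide if $\epsilon=\epsilon^+=\epsilon^-$. In every other case Ada²Boost leaves a strictly smaller total weight than AdaBoost.*

*Proof.* A common factor $r$ turns the weight $p+n$ of the first subset into

$$p/r+nr=2\sqrt{pn}+\left(\sqrt{p/r}-\sqrt{nr}\right)^2 .$$

The unique minimizer is Ada²Boost's choice $r^2=p/n$, and likewise for the second subset. AdaBoost makes both optimal choices iff $p/n=(1-\epsilon)/\epsilon=\overline n/\overline p$, that is, iff $\epsilon^+=\epsilon=\epsilon^-$. ∎

### 3.3 A pairwise analysis

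From here on, $\ell$, AOC* and AUC refer to the final ensemble. The main theorem of [2] is the following statement for Ada²Boost with $w_1\equiv1$.

**Theorem 2.** *For all initial weights $w_1\geq 0$, every ensemble of the form (1), (2) satisfies*

$$\mathrm{AOC}^*(w_1)\le \mathrm{AOC}^*(w_{k+1}).$$

*Proof.* By (1) and (2), boosting divides the weight of each positive $a$ by $s(a)$ and multiplies the weight of each negative $b$ by $s(b)$. It therefore multiplies the term of the pair $(a,b)$ in AOC* by $s(b)/s(a)$. That term is zero unless $s(b)\ge s(a)$, so no term decreases:

$$\mathrm{AOC}^*(w_{k+1})=\sum_{a,b}\ell(a,b)\,w_1(a)\,w_1(b)\,\frac{s(b)}{s(a)}\;\ge\;\sum_{a,b}\ell(a,b)\,w_1(a)\,w_1(b)=\mathrm{AOC}^*(w_1).\qquad∎$$

The proof does not depend on how the factors were chosen. Hence it also applies to AdaBoost, to Real AdaBoost, and to Ada²Boost with the smoothed odds that [2] suggests for pure subsets.

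Unsmoothed pure subsets produce factors $0$ or $\infty$, and the algorithm then needs a convention to avoid undefined expressions. The natural one is that an example whose weight drops to zero keeps that weight and its score, which is $\infty$ for a positive and $0$ for a negative. Start from positive weights. An example of positive weight contributes to the odds of its own subset, so a positive never receives the factor $0$, and a negative never receives $\infty$. Every pair with $\ell(a,b)>0$ thus has $0<s(a)\le s(b)<\infty$, and the same proof applies with the sums restricted to these pairs.

The AUC bound of [2] follows by normalizing.

**Corollary 1.** *Let $w_1\equiv1$, let $W$ be the final total weight, and let $A'=\mathrm{AUC}(w_{k+1})$. Then*

$$\mathrm{AUC}(w_1)\ \ge\ 1-\frac{(1-A')\,W^2}{4\,|\mathcal E^+|\,|\mathcal E^-|}.$$

*In particular, $A'\ge1/2$ implies $\mathrm{AUC}(w_1)\ge1-W^2/(8\,|\mathcal E^+|\,|\mathcal E^-|)$.*

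*Proof.* The final class weights satisfy $P'+N'=W$, so $P'N'\le W^2/4$. Theorem 2 gives $\mathrm{AOC}^*(w_1)\le(1-A')P'N'\le(1-A')W^2/4$. Divide by $|\mathcal E^+|\,|\mathcal E^-|$. ∎

The termwise comparison also shows exactly how much the bound gives away.

**Corollary 2.** *For $w_1\equiv1$,*

$$\mathrm{AOC}^*(w_{k+1})-\mathrm{AOC}^*(w_1)=\sum_{a,b\,:\,s(b)>s(a)}\left(\frac{s(b)}{s(a)}-1\right).$$

*Equality holds in Theorem 2 iff no negative is scored strictly above a positive.*

*Proof.* Subtract the two sums in the proof of Theorem 2. Tied pairs cancel, and each remaining term is positive. ∎

## 4 Evaluation

This section evaluates the bounds on a data set that can be checked by hand. It also tests the expectation, voiced in step 5 of the original argument, that the ensemble behaves like random guessing after reweighting.

Let $\mathcal X=\{1,2,3\}$ and $w_1\equiv1$. Ada²Boost is run with two prescribed decision stumps: $h_1$ predicts $+1$ exactly on $\{1\}$, and $h_2$ exactly on $\{1,2\}$. Their weighted error rates, $81/171$ and $22/170$, are both below $1/2$. The table lists the total weights of (positives, negatives) at each instance.

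| $x$ | under $w_1$ | $r_1$ | under $w_2$ | $r_2$ | under $w_3$ | $s$ |
|---|---|---|---|---|---|---|
| 1 | (25, 16) | 5/4 | (20, 20) | 2 | (10, 40) | 5/2 |
| 2 | (64, 1) | 1 | (64, 1) | 2 | (32, 2) | 2 |
| 3 | (1, 64) | 1 | (1, 64) | 1/8 | (8, 8) | 1/8 |

Ties contribute $(400+64+64)/2=264$ both before and after boosting, so

$$\mathrm{AOC}^*(w_1)=264+16\cdot65+1\cdot1=1305,\qquad \mathrm{AOC}^*(w_3)=264+40\cdot40+2\cdot8=1880.$$

The gap is $575=1024\cdot\frac14+16\cdot19+1\cdot15$, in agreement with Corollary 2.

Since $P'=N'=50$, the reweighted AUC is $1-1880/2500=0.248$, far below chance. Moreover, $W^2/8=1250<1305$. The hypothesis $A'\ge1/2$, which [2] correctly includes in its corollary, therefore cannot be dropped for general base learners.

## 5 Conclusions

The ranking bound of [2] was proved directly from the definitions. Boosting multiplies the weight of each pair by the ratio of its two scores, and the ranking error counts only pairs for which this ratio is at least 1. Nested PN spaces remain a useful picture of the process, but the proof needs no rectangles, no sorting and no ROC curve. The same line of calculation handles ties and weighted data and determines when the bound is exact.
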